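# A Short Proof of the Identifiability Conditions for Multirobot Systems with Optimization-based Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the question of when an observer can recover the goal or the gain of a planar robot that avoids collisions by solving a quadratic program. Positions and the robot's velocity are measured exactly, and one of the two parameters is known. Grover, Liu and Sycara classified this problem, for an adaptive observer, by the rank of the active constraints. Their argument uses duality, an auxiliary program and singular value decompositions. We prove their classification from one identity, obtained by expanding a square: the actual and nominal velocities agree in every direction orthogonal to the active constraint normals. The same identity proves that their rank-one conditions are sufficient, a direction that is stated in their theorems but not carried out in their proofs. We also examine their negative result for rank two. It holds for every estimator when two fixed, independent constraints keep positive multipliers, and a three-robot example shows that this extension can fail without positivity.

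## 1 Introduction

Robots that share a workspace often compute a nominal velocity towards a goal and then change it as little as collision avoidance allows [1]. An observer sees only the corrected velocity. We ask when this motion still reveals the goal and the gain of the nominal controller.

Grover, Liu and Sycara [2] answered this question for planar single integrators, with one parameter known and the other estimated by an adaptive observer. Their main result is a classification, stated as Theorems 2, 3, 5 and 6 of [2]:

- With no active constraint, the goal can be estimated. So can the gain, if the robot does not start at its goal.
- With active constraints of rank one, each can be estimated if the constraint normal turns and the robot is away from its goal.
- With active constraints of rank two, neither can be estimated.

Their proof passes from the KKT conditions to an equality-constrained program, which is solved case by case using two SVD computations and a least-squares problem. Their later work on parameter regions [3] follows the same route. KKT conditions also underlie the study of the complementary problem, in which the nominal input is known and the constraint is not [4].

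Our simplification is that the program never has to be solved, because the observer measures its solution. All that is needed is a linear relation between that solution and the parameters. The relation we use is the classical vanishing of the projected gradient [5]. Cha [6] derives this condition from the KKT system and uses it for identifiability in inverse optimization. The facts we need about the observer are also known [7, 8, 9]. We claim neither ingredient as new, and we prove both. Our contribution is the short deduction of the whole classification from them, including the step from a turning normal to identifiability of the gain.

In section 2, we review the observer. Sections 3 and 4 describe the controller and the identification problem. Section 5 proves the identity, and section 6 deduces the classification (theorems 3–5). Section 7, which the main proof does not use, asks whether the negative result extends to other estimators. We conclude in section 8.

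## 2 Identification with an Adaptive Observer

Let $x$ be absolutely continuous on $[0,T]$, $T>0$, and suppose that almost everywhere (a.e.)

$$\dot x=G(t)\theta+f(t). \tag{1}$$

Here $\theta\in\mathbb R^p$ is unknown, $G$ is known, bounded and measurable, and $f$ is known and integrable. The estimator in [2] is that of Adetola and Guay [7, 8]. Given $k_w>0$, $\Gamma\succ0$ and a guess $\theta^0$, it reads

$$
\begin{aligned}
\dot{\hat x}&=G\theta^0+f+k_w(x-\hat x), & \dot W&=-k_wW+G,\\
\dot C&=W^T(W\theta^0+x-\hat x), & \dot Q&=W^TW,\\
\dot{\hat\theta}&=\Gamma(C-Q\hat\theta),
\end{aligned} \tag{2}
$$

with $\hat x(0)=x(0)$, $\hat\theta(0)=\theta^0$, and $W,Q,C$ initially zero. (The auxiliary signal $\eta$ of [2] vanishes under this initialization.) When the data end at time $T$, we hold $Q$ and $C$ fixed.

**Definition 1.** The parameter *can be estimated* if $\hat\theta(t)\to\theta$ for every guess $\theta^0$. A constant vector $v\ne0$ is *hidden* if $G(t)v=0$ a.e. on $[0,T]$.

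Since $v^T\big(\int_0^TG^TG\,dt\big)v=\int_0^T\|Gv\|^2dt$, the absence of hidden vectors is exactly the interval excitation condition $\int_0^TG^TG\,dt\succ0$ used in [2].

**Lemma 1.** *The parameter can be estimated if and only if no vector is hidden. In that case convergence is exponential, and $\theta=Q(T)^{-1}C(T)$.*

*Proof.* The signal $z=x-\hat x-W(\theta-\theta^0)$ satisfies $\dot z=-k_wz$ and $z(0)=0$, so it vanishes. Hence $C=Q\theta$, and the error $\tilde\theta=\hat\theta-\theta$ obeys $\dot{\tilde\theta}=-\Gamma Q\tilde\theta$. Also, $Gv=\dot Wv+k_wWv$ and $W(0)=0$, so

$$Gv=0\text{ a.e.}\iff Wv\equiv0\iff v^TQ(T)v=0.$$

If no vector is hidden, then $Q(T)\succ0$, and $\frac{d}{dt}\tilde\theta^T\Gamma^{-1}\tilde\theta=-2\tilde\theta^TQ\tilde\theta$ gives exponential decay after time $T$. If $v$ is hidden, then $Qv\equiv0$, so $v^T\Gamma^{-1}\tilde\theta$ is constant. This constant is nonzero for $\theta^0=\theta+v$. ∎

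## 3 The Collision Avoidance Controller

The ego robot has position $x\in\mathbb R^2$, goal $x_d$ and gain $k_p>0$. The other robots are at $x^o_1,\dots,x^o_M$. For a safety distance $D_s>0$ and a rate $\gamma>0$, put

$$e=x_d-x,\qquad \hat u=k_pe,\qquad a_j=x^o_j-x,\qquad b_j=\tfrac\gamma2\big(\|a_j\|^2-D_s^2\big).$$

The robot moves by $\dot x=u$, where

$$u=\arg\min_{w}\ \|w-\hat u\|^2\quad\text{subject to}\quad a_j^Tw\le b_j,\quad j=1,\dots,M. \tag{3}$$

Constraint $j$ is *active* if $a_j^Tu=b_j$.

## 4 Problem Formulation

As in [2], there are two problems: estimate $\theta=x_d$ when $k_p$ is known, and estimate $\theta=k_p$ when $x_d$ is known. The following assumptions hold throughout.

**Assumption 1.** The observer knows the form of (3), including $\gamma$ and $D_s$. It measures all positions and the control $u$ on $[0,T]$.

**Assumption 2.** On $[0,T]$, program (3) is feasible, each $x_j^o$ is continuous, and $x$ is absolutely continuous with $\dot x=u$ a.e.

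Assumption 1 is the information available in [2], and it determines the active set. Assumption 2 says only that the observed motion exists. Feasibility forces $a_j\neq0$, since $a_j=0$ would give $b_j<0$.

## 5 Analysis using One Feasible Step

Let $N(t)$ be the span of the active normals $a_j(t)$, and let $P(t)$ be the orthogonal projection onto $N(t)^\perp$. Thus $\ker P=N$, and $\dim N$ is the rank of the active constraints.

**Lemma 2.** *At every time, $Pu=k_pPe$.*

*Proof.* Let $d=P(\hat u-u)$. It is orthogonal to the active normals, and the other constraints have slack. So $u+sd$ is feasible for small $s>0$. Since $d^T(\hat u-u)=\|d\|^2$,

$$\|u+sd-\hat u\|^2=\|u-\hat u\|^2-s(2-s)\|d\|^2.$$

Minimality of $u$ forces $d=0$. ∎

Geometrically, the lemma says that $x_d\in x+u/k_p+N$. This set is a point, a line or the whole plane, according to the rank.

The lemma also gives $\dot x=k_pPe+(I-P)u$. This is of the form (1), with

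$$
\begin{aligned}
\theta=x_d:&\qquad G=k_pP, && f=(I-P)u-k_pPx,\\
\theta=k_p:&\qquad G=Pe, && f=(I-P)u.
\end{aligned} \tag{4}
$$

These are Borel functions of the measurements and the known parameter, with $G$ bounded and $f$ integrable. Lemma 1 therefore yields

$$
\begin{aligned}
\text{the goal cannot be estimated}&\iff\text{some fixed }v\ne0\text{ lies in }N(t)\text{ a.e.},\\
\text{the gain cannot be estimated}&\iff e(t)\in N(t)\text{ a.e.}
\end{aligned} \tag{5}
$$

**Remark.** Write the active constraints as $A_{ac}u=b_{ac}$. Then $(I-P)u=A_{ac}^\dagger A_{ac}u=A_{ac}^\dagger b_{ac}$, which depends only on the positions and the active set. Hence (4) gives the same $G$ and $f$ as the four cases of [2], and the results below concern the same observer.

## 6 Rank based Analysis of the Active Constraints

We now read the classification from (5).

### 6.1 No active constraints, i.e. $\dim N=0$

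**Theorem 3** ([2, Theorem 2]). *Suppose no constraint is active on $[0,T]$. Then (a) the goal can be estimated, and (b) the gain can be estimated if $x(0)\ne x_d$.*

*Proof.* (a) $N=\{0\}$ contains no nonzero vector. (b) By continuity, $e(t)\ne0$ on an initial interval. ∎

### 6.2 One active constraint or several parallel ones, i.e. $\dim N=1$

The number of active constraints plays no role, so two cases of [2] merge. Call the line $N(t)$ *stationary* if it equals one fixed line a.e.

In [2], a constraint $i$ is active throughout, and the hypothesis is that $a_i/\|a_i\|$ is not constant. This is equivalent to $N$ not being stationary, because a continuous unit vector that lies a.e. on a fixed line is constant. The statement below also allows the active indices to change.

**Theorem 4** ([2, Theorems 3 and 5]). *Suppose the active constraints have rank one throughout $[0,T]$.*

*(a) The goal can be estimated if and only if $N$ is not stationary.*

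*(b) If $N$ is not stationary and $x(t)\ne x_d$ on $[0,T]$, then the gain can be estimated.*

*Proof.* (a) A line $N(t)$ contains $v\neq0$ exactly when it equals $\operatorname{span}v$. Apply (5).

(b) Suppose the gain cannot be estimated. By (5), $N=\operatorname{span}e$ a.e. The unit vector $e/\|e\|$ is absolutely continuous, and lemma 2 gives, a.e.,

$$\frac{d}{dt}\frac{e}{\|e\|}=\Big(I-\frac{ee^T}{\|e\|^2}\Big)\frac{\dot e}{\|e\|}=-\frac{Pu}{\|e\|}=-\frac{k_pPe}{\|e\|}=0.$$

So $N(t)=\operatorname{span}e(0)$ a.e., contrary to the hypothesis. ∎

In words, the gain is concealed only while the robot, the obstacle and the goal are collinear. The robot then moves along their common line, so that line cannot turn. The failure conditions derived in [2] are a constant normal for the goal and $e\parallel a_i$ for the gain. Both are contained in (5).

### 6.3 Two independent active constraints, i.e. $\dim N=2$

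**Theorem 5** ([2, Theorem 6]). *Suppose the active constraints have rank two throughout $[0,T]$. Then the observer (2) can estimate neither the goal nor the gain. In both problems $\hat\theta\equiv\theta^0$.*

*Proof.* Here $P=0$, so $G=0$ in (4). Hence $W$, $Q$ and $C$ vanish. ∎

This completes the proof of the classification.

## 7 Scope of the Negative Result

Theorem 5, like its counterpart in [2], concerns excitation and the observer (2). Section 7 of [2] reports that an unscented Kalman filter also stalls in rank two, and leaves open whether this is independent of the estimator. We show that the answer depends on degeneracy.

We use the standard test for a projection onto a convex set: a feasible $u$ solves (3) if and only if

$$(\hat u-u)^T(w-u)\le0\quad\text{for every feasible }w. \tag{6}$$

It follows by expanding $\|u+s(w-u)-\hat u\|^2$ for $0\le s\le1$. In particular, (6) holds when $\hat u-u$ is a nonnegative combination of active normals. The coefficients are the multipliers, up to a factor of two. The idea of describing consistent parameters through their signs comes from [3].

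**Proposition 6.** *Suppose two fixed constraints $i,j$ are active and independent throughout $[0,T]$, and $\hat u-u=\mu_ia_i+\mu_ja_j$ with $\mu_i,\mu_j>0$ throughout. Then every pair $(x_d',k_p')$ close enough to $(x_d,k_p)$ is consistent with the same measurements. Hence no estimator can determine either parameter exactly, even given the other.*

*Proof.* The two active equations determine $u$ as a continuous function of time. So $\mu_i$ and $\mu_j$ are continuous and have a positive lower bound on $[0,T]$. The inverse of the matrix $[a_i\ a_j]$ is bounded there. Therefore the coefficients of $k_p'(x_d'-x)-u$ in the basis $a_i,a_j$ remain positive for all nearby parameters. By (6), the same $u$ remains optimal at every time. ∎

The positivity hypothesis cannot be dropped.

**Example.** Take $D_s=2$, $\gamma=k_p=4$ and $x_d=(0,\frac14)$. Two other robots rest at their own goals, $(2,0)$ and $(1,2)$. For small $T$, define a smooth curve by

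$$a_j^T\dot x=b_j\quad(j=1,2),\qquad x(T)=0.$$

At time $T$ we have $(b_1,b_2)=(0,2)$ and $\dot x=(0,1)=\hat u$. Along the curve $\dot b_j=-4b_j$, so $b_j\ge0$. All pairwise distances are thus at least $D_s$, and the resting robots also obey (3).

We check that the curve is a motion of the ego robot. Write $r=\hat u-\dot x=\mu_1a_1+\mu_2a_2$, so that $\mu_1(T)=\mu_2(T)=0$. Differentiating $a_j^Tr=4a_j^Te-b_j$ at $T$ gives $a_j^T\dot r=-4\dot x^Te=-1$ for both $j$. Hence

$$\dot r(T)=-\big(\tfrac12,\tfrac14\big)=-\tfrac3{16}a_1(T)-\tfrac18a_2(T).$$

For small $T$, it follows that $\mu_1,\mu_2>0$ on $[0,T)$. By (6), $\dot x$ solves (3) on $[0,T]$, and the active constraints have rank two throughout.

Nevertheless, the data determine the gain. At time $T$, the velocity $u+d$ is feasible for both $d=(0,-1)$ and $d=(-2,1)$. By (6), any consistent gain $k'$ satisfies $(0,\,k'/4-1)\cdot d\le0$ for both vectors. This forces $k'=4$. The information comes from a single instant, which the integrals in (2) cannot detect.

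## 8 Conclusions

We proved the identifiability conditions of [2] from the identity $Pu=k_pPe$. The proof uses no multipliers, auxiliary program, SVD or classification of parallel constraints. It also gives the exact criterion (5) for the adaptive observer, which remains valid when the rank changes over time. In rank two that observer always fails, and every estimator fails under the hypothesis of proposition 6. We have treated only exact measurements and one unknown parameter at a time. Since lemma 2 holds in any dimension and for any nominal velocity, in the form $Pu=P\hat u$, it is a natural starting point for other tasks.

## References

[1] L. Wang, A. D. Ames and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Transactions on Robotics*, vol. 33, 2017.

[2] J. Grover, C. Liu and K. Sycara, "Parameter identification for multirobot systems using optimization based controllers (extended version)," arXiv:2009.13817, 2020.

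[3] J. Grover, C. Liu and K. Sycara, "Feasible region-based identification using duality (extended version)," arXiv:2011.04904, 2020.

[4] M. Nguyen, J. Li, G. Qu and C. J. Tomlin, "Inverse safety filtering: Inferring constraints from safety filters for decentralized coordination," arXiv:2604.02687, 2026.

[5] J. B. Rosen, "The gradient projection method for nonlinear programming. Part I. Linear constraints," *Journal of the Society for Industrial and Applied Mathematics*, vol. 8, 1960.

[6] J. Cha, "Dynamic inverse optimization under drift and shocks: Theory, regret bounds, and applications," arXiv:2509.14080, 2025.

[7] V. Adetola and M. Guay, "Finite-time parameter estimation in adaptive control of nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

[8] V. Adetola and M. Guay, "Performance improvement in adaptive control of linearly parameterized nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

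[9] R. Ortega, J. G. Romero and S. Aranovskiy, "A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor," arXiv:2205.00099, 2022. Section 1.2 reviews the equivalence of interval excitation and identifiability.
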